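\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\COR}{COR}
\DeclareMathOperator{\NOR}{NOR}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{Boolean circuits and completely positive extensions of polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fiorini, Massar, Patra and Tiwary proved that a $0/1$-polytope has a completely positive extension of polynomial size whenever a polynomial size circuit recognises its vertices. Their proof combines Burer's theorem on binary quadratic programs with a universality theorem for the correlation polytope. We give a half-page proof that uses neither and achieves the same size. The circuit is written as a single copositive quadratic form, and the extension is cut out of the cone by two equations.

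The same form factorises the slack matrix of each of these polytopes over the completely positive cone. This also repairs the original application to communication complexity in generalised probabilistic theories, which rested on a dual attainment lemma to which we give a counterexample.
\end{abstract}

\section{Introduction}

A polytope with very many facets can be the projection of an affine slice of a low-dimensional cone. Such extensions are closely tied to factorisations of the slack matrix of the polytope~\cite{Yan,GPT}, and through these to one-way communication~\cite{FFGT,FMPTW}. How small an extension can be depends on the cone. The correlation polytope, for instance, has no polynomial size extension over the nonnegative orthant~\cite{FMPTW} or over the semidefinite cone~\cite{LRS}.

The completely positive cone behaves differently. Small formulations over it were known for the stable set problem~\cite{KP,GPT} and for binary quadratic programs~\cite{Burer}. Fiorini, Massar, Patra and Tiwary then showed that they exist for every polynomially definable $0/1$-polytope, that is, whenever a polynomial size circuit recognises the vertices~\cite[Theorem~7]{FMPT}.\footnote{Statement numbers in~\cite{FMPT} refer to the arXiv version.} Their proof has two parts. Following Maksimenko~\cite{Mak}, they express the polytope as a projection of a face of a correlation polytope. They also obtain an extension of the correlation polytope, by applying Burer's theorem~\cite{Burer} to every objective function. The proof of Burer's theorem itself goes in stages. The Boolean constraint $x-x^2=0$ has a left-hand side that changes sign on the orthant, so it can be used only after the linear constraints have been passed down to the rank one terms of a feasible matrix.

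Here we go from the circuit to the cone in one step. On bits, $\NOR(u,v)$ is the positive part of $1-u-v$, and taking a positive part can be expressed by the vanishing of one square and one product of nonnegative variables. Summing over the circuit gives a quadratic form that is nonnegative on the orthant term by term, and whose zeros are the accepting computations. After that we use only the fact that a sum of nonnegative numbers vanishes when all its terms do, and not otherwise. No intermediate polytope, reformulation theorem or duality is involved.

The devices in this proof have all been used before. Giving each gate its own variable goes back to Tseitin~\cite{Tseitin}. Burer~\cite{Burer} already allows complementarity constraints, and Arima, Kim and Kojima~\cite{AKK} merge the constraints of a binary program into one quadratic equation in nonnegative variables; see also~\cite{Lieder}. Kim, Kojima and Toh~\cite{KKT} explain such reformulations by faces of the completely positive cone, and the last paragraph of our proof of Theorem~\ref{thm:ext} is the simplest case of their argument. Closest to our treatment of gates is the work of Brown, Schmerling, Azizan and Pavone~\cite{BSAP}, who split the neurons of a ReLU network into positive and negative parts to obtain an exact completely positive program. Our observation is that these devices, applied directly to the circuit, make both parts of the earlier proof unnecessary.

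The application in~\cite{FMPT} to generalised probabilistic theories needs a factorisation of the slack matrix. This does not follow from the factorisation theorem of~\cite{GPT}, because the extension misses the interior of the cone. For the correlation polytope, \cite{FMPT} derives a factorisation from a lemma stating that a certain dual program attains its optimum. We show that this lemma is false. We also show that the conclusion needed for the application, a factorisation of polynomial size, is true, and holds for all polynomially definable polytopes. To our knowledge this general statement is new; for related results on stable set polytopes see~\cite[Section~5]{GPT} and~\cite[Section~7]{CST}.

Section~\ref{sec:ext} contains the whole proof of the main theorem and can be read alone. Sections~\ref{sec:fact} and~\ref{sec:comm} are for the reader interested in factorisations and communication.

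\section{Polytopes}\label{sec:ext}

\subsection{Completely positive extensions}

We use the scalar product $\langle X,Y\rangle=\Tr(XY)$ on real symmetric $N\times N$ matrices. The \emph{completely positive cone} $C^*_N$ consists of the finite sums of matrices $zz^\intercal$ with $z\in\RR^N_+$. Its dual is the \emph{copositive cone} $C_N$, consisting of the matrices $M$ such that $z^\intercal Mz\ge0$ for all $z\in\RR^N_+$. A polytope has a \emph{completely positive extension of size $N$} if it is a linear image of the intersection of $C^*_N$ with an affine subspace.

For a real number $s$ we write $s^+=\max(s,0)$ and $s^-=\max(-s,0)$. The pair $(a,b)=(s^+,s^-)$ is the only nonnegative solution of $a-b=s$, $ab=0$.

\subsection{Polynomially definable $0/1$-polytopes}

Let $\Gamma(x,y)$ be a Boolean circuit with at most $p(d)$ gates, where $y\in\{0,1\}^d$ and $x$ is a fixed string of advice bits. As in~\cite{FMPT}, the polytope
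\[
P=\conv V,\qquad V=\{y\in\{0,1\}^d\mid \Gamma(x,y)=1\},
\]
is called \emph{$p(d)$-definable}, and a family of polytopes is \emph{polynomially definable} if one polynomial $p$ serves for all its members. Also as in~\cite{FMPT}, we take all gates to be NOR gates with two, possibly equal, arguments. Rewriting AND, OR and NOT gates in this way keeps the size polynomial.

Number the nodes of the circuit $1,\dots,n$, where $n\le d+p(d)$. The inputs $y_1,\dots,y_d$ come first, followed by the gates in order of evaluation, and the output is node $n$. We use $2n+1$ variables $z=(t,a_1,\dots,a_n,b_1,\dots,b_n)$, indexed from $0$ to $2n$. To node $k$ we attach the linear form
\[
\ell_k=
\begin{cases}
t-a_k-b_k &\text{if $k$ is an input,}\\
(t-a_i-a_j)-(a_k-b_k) &\text{if $k$ is the NOR of nodes $i$ and $j$.}
\end{cases}
\]
When an argument of a gate is an advice bit $x_r$, we write $x_rt$ in place of the corresponding $a_i$ or $a_j$. Let $Q$ be the symmetric matrix of the quadratic form
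\begin{equation}\label{eq:q}
q(z)=z^\intercal Qz=(t-a_n)^2+\sum_{k=1}^n\left(a_kb_k+\ell_k^2\right).
\end{equation}

\begin{thm}[Fiorini, Massar, Patra and Tiwary]\label{thm:ext}
A $p(d)$-definable $0/1$-polytope $P\subseteq\RR^d$ has a completely positive extension of size at most $2(d+p(d))+1$. Explicitly,
\begin{equation}\label{eq:ext}
P=\left\{(Y_{01},\dots,Y_{0d})\;\middle|\;Y\in C^*_{2n+1},\ Y_{00}=1,\ \langle Q,Y\rangle=0\right\}.
\end{equation}
In particular, the size is polynomial for every polynomially definable family.
\end{thm}

The size bound is the same as the one obtained by composing the two constructions of~\cite{FMPT}.

\begin{proof}[Proof of Theorem~\ref{thm:ext}]
For $y\in\{0,1\}^d$, let $z(y)$ be the following $0/1$ vector: $t=1$, $a_k$ is the value of node $k$ on input $y$, and $b_k$ is $1-y_k$ at an input and the AND of the two arguments at a gate. We claim that
\begin{equation}\label{eq:zeros}
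\{z\ge0\mid q(z)=0\}=\{0\}\cup\{t\,z(y)\mid t>0,\ y\in V\}.
\end{equation}
For $z\ge0$ all terms of~\eqref{eq:q} are nonnegative, so $q(z)\ge 0$, with equality exactly when all of them vanish. The conditions $a_kb_k=\ell_k=0$ are equivalent to
\[
(a_k,b_k)=
\begin{cases}
(t,0)\text{ or }(0,t)&\text{at an input,}\\
\big((t-a_i-a_j)^+,\ (t-a_i-a_j)^-\big)&\text{at a gate.}
\end{cases}
\]
Read these in the order of the nodes. If $t=0$, they say that $z=0$. If $t=1$, they say that $z=z(y)$ for some $y\in\{0,1\}^d$, because $(1-u-v)^+=\NOR(u,v)$ and $(1-u-v)^-=uv$ for bits $u,v$. The remaining term $(t-a_n)^2$ vanishes at $z(y)$ exactly when $y\in V$. Since $q$ is homogeneous, \eqref{eq:zeros} follows.

Now let $Y=\sum_r z_rz_r^\intercal$ with all $z_r\ge0$. Then $\langle Q,Y\rangle=\sum_r q(z_r)$ is zero exactly when every $z_r$ lies in the set~\eqref{eq:zeros}. So the matrices allowed in~\eqref{eq:ext} are precisely
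\[
Y=\sum_{y\in V}\mu_y\,z(y)z(y)^\intercal
\qquad\text{with}\qquad \mu_y\ge0,\quad \sum_{y\in V}\mu_y=Y_{00}=1.
\]
For such a matrix $(Y_{01},\dots,Y_{0d})=\sum_{y\in V}\mu_y\,y$, and these points make up $P$.
\end{proof}

The same argument handles the correlation polytope $\COR(m)=\conv\{yy^\intercal\mid y\in\{0,1\}^m\}$ with the size $2m+1$ found in~\cite[Theorem~5]{FMPT}. Take $m$ inputs and no gates, and omit the term $(t-a_n)^2$. Then $z(y)=(1,y,\mathbf 1-y)$, every $y\in\{0,1\}^m$ is allowed, and the block $(Y_{ij})_{1\le i,j\le m}=\sum_y\mu_y\,yy^\intercal$ ranges over $\COR(m)$.

\section{Cone factorisation of slack matrices}\label{sec:fact}

\subsection{General construction}

A \emph{slack matrix} of $P$ has a row for each vertex $y$, a column for each inequality $f\ge0$ in a linear description of $P$, and entries $f(y)$. A \emph{completely positive factorisation of size $N$} consists of matrices $Y_y\in C_N^*$ and $M_f\in C_N$ with $\langle Y_y,M_f\rangle=f(y)$. We keep the notation of Section~\ref{sec:ext} and take $Y_y=z(y)z(y)^\intercal$.

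\begin{thm}\label{thm:fact}
Every slack matrix of a $p(d)$-definable $0/1$-polytope $P\subseteq\RR^d$ has a completely positive factorisation of size at most $2(d+p(d))+1$.
\end{thm}

We use $q$ as a penalty. The point is to read the bit $y_i$ from $z(y)$ as $(t-b_i)^2$. Near a zero of $q$ this makes an error of order $q$, whereas the obvious reading $ta_i$ can make an error of order $\sqrt q$.

\begin{proof}[Proof of Theorem~\ref{thm:fact}]
Let $f(y)=c_0+\sum_{i=1}^dc_iy_i$ be nonnegative on $P$, and put
\[
g(z)=c_0t^2+\sum_{i=1}^dc_i(t-b_i)^2.
\]
For every $\lambda$ and every $y\in V$, the form $g+\lambda q$ takes the value $f(y)$ at $z(y)$. It suffices to show that this form is nonnegative on the orthant for large $\lambda$, since its matrix then serves as $M_f$.

For $y\in V$, let $U_y$ be the open cone given by the following conditions for $i=1,\dots,d$:
\[
|2t-b_i|<3a_i\quad\text{if }y_i=1,\qquad\qquad a_i<b_i\quad\text{if }y_i=0.
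\]
It contains $z(y)$. For nonnegative $z\in U_y$ we have
\begin{align*}
|(t-b_i)^2-t^2|&=b_i\,|2t-b_i|\le3a_ib_i\le3q(z)&&\text{if }y_i=1,\\
(t-b_i)^2&=(a_i+\ell_i)^2\le2a_i^2+2\ell_i^2\le2(a_ib_i+\ell_i^2)\le3q(z)&&\text{if }y_i=0.
\end{align*}
Hence $g(z)\ge t^2f(y)-\lambda_0q(z)\ge-\lambda_0q(z)$, where $\lambda_0=3\sum_{i=1}^d|c_i|$.

The nonnegative unit vectors lying in none of the $U_y$ form a compact set, on which $q>0$ by~\eqref{eq:zeros}. On this set $-g/q$ is therefore at most some constant $\lambda_1$. By homogeneity, $g+\lambda q\ge0$ on the whole orthant for $\lambda\ge\max(\lambda_0,\lambda_1)$.
\end{proof}

\subsection{Correlation polytope}

An $m\times m$ matrix $X$ with $0/1$ entries is a vertex of $\COR(m)$ exactly when $X_{ij}=X_{ii}X_{jj}$ for all $i,j$. This can be tested with $O(m^2)$ gates, so Theorem~\ref{thm:fact} factorises the slack matrix of $\COR(m)$ with size $O(m^2)$.

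In~\cite{FMPT} a factorisation of size $2m+1$ is claimed, with vertex factors $z(y)z(y)^\intercal$ for $z(y)=(1,y,\mathbf 1-y)$. No factorisation with these vertex factors exists for $m\ge3$. To see this, consider the slack of a triangle facet~\cite{Padberg} at the vertex $yy^\intercal$:
\[
h(y)=1-y_1-y_2-y_3+y_1y_2+y_1y_3+y_2y_3.
\]
It equals $1$ if $y_1=y_2=y_3$, and $0$ otherwise.

\begin{prop}\label{prop:no}
Let $m\ge3$ and $z(y)=(1,y,\mathbf 1-y)$. No copositive matrix $M$ satisfies $z(y)^\intercal Mz(y)=h(y)$ for all $y\in\{0,1\}^m$.
\end{prop}

\begin{proof}
Suppose that $M$ does, and write $z_{uvw}=z(u,v,w,0,\dots,0)$. If $u,v,w$ are not all equal, then $z_{uvw}$ minimises $z^\intercal Mz$ over the orthant. The gradient $2Mz_{uvw}$ then vanishes in every coordinate in which $z_{uvw}$ is positive. Now
\[
z_{111}=z_{110}+z_{101}-z_{100},
\]
and the three vectors on the right are positive in the coordinates $t,a_1,b_4,\dots,b_m$. So $Mz_{111}$ vanishes in these coordinates. Permuting the indices $1,2,3$ in this argument shows that it vanishes in $a_2$ and $a_3$ too, and thus on the whole support of $z_{111}$. This gives $z_{111}^\intercal Mz_{111}=0$, whereas the required value is $1$.
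\end{proof}

The facet factors in~\cite{FMPT} come from optimal solutions of the dual of Burer's program, whose existence is the content of~\cite[Lemma~2]{FMPT}. Proposition~\ref{prop:no} thus refutes that lemma. Its proof asserts that the nearly optimal dual solutions form a bounded set. However, adding any positive multiple of $(t-a_i-b_i)^2$ to a dual solution preserves both feasibility and value. Cifuentes, Dey and Xu~\cite[Proposition~5 and Theorem~3(d)]{CDX} observed this unboundedness for Burer's dual in general, and gave a different example of non-attainment. We do not know whether other vertex factors can achieve size $2m+1$. The application needs only polynomial size, as we now explain.

\section{One-way communication complexity}\label{sec:comm}

In the generalised probabilistic theory considered in~\cite{FMPT}, a state is a matrix $\omega\in C_N^*$ of trace $1$. A measurement is a list of copositive matrices $e_i$ summing to the identity $I$, and outcome $i$ has probability $\langle\omega,e_i\rangle$. Sending a state is charged the logarithm of the dimension of the cone, which is $O(\log N)$. Alice receives a vertex $y$ of $P$ and Bob an inequality $f\ge0$. After one message from Alice, Bob must output a nonnegative number with expectation $f(y)$.

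The protocol of~\cite[Theorem~3]{FMPT}, applied to our factorisation with $N=2n+1$, reads as follows. Alice sends the state $Y_y/\Tr Y_y$, together with a bit that is $1$ with probability $\Tr Y_y/N\le1$. Bob picks $\rho>0$ with $\rho I-M_f$ positive semidefinite and performs the measurement $\{M_f/\rho,\ I-M_f/\rho\}$. He outputs $N\rho$ if the bit is $1$ and he sees the first outcome, and $0$ otherwise. His expected output is $\langle Y_y,M_f\rangle=f(y)$. Hence the cost is $O(\log d)$ for every polynomially definable family.

Classical and quantum protocols for this task need, up to a constant factor, at least the logarithm of the linear and the semidefinite extension complexity respectively~\cite{FFGT,FMPTW}. The linear extension complexity of $\COR(m)$ is $2^{\Omega(m)}$~\cite{FMPTW}. We therefore recover the gap stated in~\cite{FMPT}, between cost $O(\log m)$ and $\Omega(m)$ classical bits. Moreover, a recent preprint of Pelleriti and Pokutta~\cite[Main Theorem~4]{PP} gives graphs on $d$ vertices whose stable set polytopes have semidefinite extension complexity $2^{\Omega(d)}$. These polytopes are $O(d^2)$-definable. With that bound, Theorem~\ref{thm:fact} also gives an exponential gap with quantum communication, as anticipated in~\cite{FMPT}: cost $O(\log d)$ against $\Omega(d)$ qubits.

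\begin{thebibliography}{99}

\bibitem{AKK} N.~Arima, S.~Kim and M.~Kojima. Simplified copositive and Lagrangian relaxations for linearly constrained quadratic optimization problems in continuous and binary variables. \emph{Pacific J. Optim.} 10, 2014.

\bibitem{BSAP} R.~Brown, E.~Schmerling, N.~Azizan and M.~Pavone. A unified view of SDP-based neural network verification through completely positive programming. \emph{Proc. AISTATS}, 2022. arXiv:2203.03034.

\bibitem{Burer} S.~Burer. On the copositive representation of binary and continuous nonconvex quadratic programs. \emph{Math. Program.} 120:479--495, 2009.

\bibitem{CST} M.~K. de Carli Silva and L.~Tun\c{c}el. An axiomatic duality framework for the theta body and related convex corners. arXiv:1412.2103.

\bibitem{CDX} D.~Cifuentes, S.~S. Dey and J.~Xu. Sensitivity analysis for mixed binary quadratic programming. arXiv:2312.06714.

\bibitem{FFGT} Y.~Faenza, S.~Fiorini, R.~Grappe and H.~R. Tiwary. Extended formulations, nonnegative factorizations, and randomized communication protocols. \emph{Math. Program.} 153, 2015.

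\bibitem{FMPT} S.~Fiorini, S.~Massar, M.~K. Patra and H.~R. Tiwary. Generalised probabilistic theories and conic extensions of polytopes. arXiv:1310.4125.

\bibitem{FMPTW} S.~Fiorini, S.~Massar, S.~Pokutta, H.~R. Tiwary and R.~de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. \emph{J. ACM} 62, 2015.

\bibitem{GPT} J.~Gouveia, P.~A. Parrilo and R.~R. Thomas. Lifts of convex sets and cone factorizations. \emph{Math. Oper. Res.} 38, 2013. arXiv:1111.3164.

\bibitem{KKT} S.~Kim, M.~Kojima and K.-C. Toh. A geometrical analysis of a class of nonconvex conic programs for convex conic reformulations of quadratic and polynomial optimization problems. arXiv:1901.02179.

\bibitem{KP} E.~de Klerk and D.~V. Pasechnik. Approximation of the stability number of a graph via copositive programming. \emph{SIAM J. Optim.} 12, 2002.

\bibitem{LRS} J.~R. Lee, P.~Raghavendra and D.~Steurer. Lower bounds on the size of semidefinite programming relaxations. \emph{Proc. STOC}, 2015. arXiv:1411.6317.

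\bibitem{Lieder} F.~Lieder. Simplified semidefinite and completely positive relaxations. \emph{Oper. Res. Lett.} 43:579--580, 2015.

\bibitem{Mak} A.~N. Maksimenko. An analog of the Cook theorem for polytopes. \emph{Russian Mathematics} 56, 2012.

\bibitem{Padberg} M.~Padberg. The Boolean quadric polytope: some characteristics, facets and relatives. \emph{Math. Program.} 45, 1989.

\bibitem{PP} N.~Pelleriti and S.~Pokutta. Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578.

\bibitem{Tseitin} G.~S. Tseitin. On the complexity of derivation in propositional calculus. In \emph{Studies in Constructive Mathematics and Mathematical Logic, Part II}, 1968.

\bibitem{Yan} M.~Yannakakis. Expressing combinatorial optimization problems by linear programs. \emph{J. Comput. System Sci.} 43, 1991.

\end{thebibliography}

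\end{document}
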